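# A universal correction factor for Markov blanket discovery in positive-unlabelled and semi-supervised data

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many partially labelled examples replace $N$ labelled ones? In Markov blanket discovery the existing answer concerns one statistic, the $G$-test, and is asymptotic. We give an answer for all algorithms at once, with bounds that do not depend on the number of features or on their finite alphabets. Suppose that positive and negative examples are labelled at random with known frequencies $a\ge b$, and that $p(y^-|\mathbf x)\ge\gamma>0$ for every $\mathbf x$. Put

$$\kappa=\frac{b(1-a)+(a-b)\gamma}{1-a+(a-b)\gamma}.$$

In *positive-unlabelled* data ($b=0$), every supervised algorithm with $N$ examples has a counterpart with $\lceil N/\kappa\rceil$ examples and at most twice its probability of error, on every such distribution. In *semi-supervised* data the same holds with $(1+\varepsilon)N/\kappa$ examples and an extra error exponentially small in $N$. No larger factor works, and the factor proposed earlier can be arbitrarily optimistic for conditional tests. If $\gamma=0$, the worst-case positive-unlabelled cost at constant error becomes $\Theta(N+N^2(1-a)/a)$. More generally, for any known labelling mechanism and convex model, we show that among problems with one correct answer the most expensive to transfer are, up to constants, tests between two distributions. The conversions are not claimed to be computationally efficient.

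**Keywords:** Markov blanket discovery; Positive unlabelled; Semi supervised; Sample size determination; Comparison of experiments

## 1 Introduction

The Markov Blanket (MB) of a target is a set of features that makes all other features irrelevant to it. Finding it is a basic step in both feature selection and Bayesian network learning. When most values of the target are missing, anyone planning a study needs to know how much additional data will compensate.

Sechidis & Brown [14] proposed an attractive form of answer: a *correction factor* $\kappa$, such that $N/\kappa$ partially labelled examples perform like $N$ labelled ones. They derived a factor from the non-centrality parameter of a single $G$-test, and found experimentally that it also predicted the behaviour of a complete discovery algorithm. It is not obvious why such a rule should hold. Discovery algorithms make many dependent decisions, their tables may have more cells than there are examples, and they need not use the $G$-test at all. We prove that a rule of this form holds for every algorithm, and we find the best possible factor.

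Section 4 treats *positive-unlabelled* data through an explicit conversion. Section 5 finds the factor for an arbitrary known labelling mechanism, and applies it to *semi-supervised* data and to networks with many partially labelled nodes. Section 6 determines the cost when the factor is zero.

A toy example shows what the factor must depend on. A feature $Z$ splits the population into equal halves, with positive rates $0.99$ and $0.01$. A second feature $X$ has a weak effect in the first half only. One positive example in ten is labelled. The factor of [14] prescribes $19N$ examples, but about $901N$ are needed to match the best supervised decision on whether $X$ is in the blanket. Our first result says that this example is the worst case. With $901N$ examples, for any supervised algorithm and any distribution with $p(y^-|\mathbf x)\ge0.01$, we can guarantee both of the following.

**False additions:** each feature outside the blanket is included with at most twice the supervised probability.

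**False omissions:** each feature inside the blanket is missed with at most twice the supervised probability.

The longer proofs are in Appendix A.

## 2 Background: Markov blanket discovery and its errors

An example consists of a feature vector $\mathbf x$ and a label $y\in\{y^+,y^-\}$, drawn from a distribution $P$. Examples are independent, and all alphabets are finite. A set of features is a Markov blanket if $Y$ is independent of the other features given that set [11]. By *the* blanket we mean the minimal one, when it is unique, as it is for strictly positive $P$. We do not assume faithfulness.

### 2.1 Algorithms and losses

An *algorithm* is any randomised map from datasets to a finite set $\mathcal T$ of answers. Examples are a test of conditional independence, the IAMB procedure [16], or a search over graphs.

**Definition 1 (Quadratic loss — Risk).** A loss on $\mathcal T$ is *quadratic* if $\ell(t,t')=\|\phi(t)-\phi(t')\|^2$ for some map $\phi$ from $\mathcal T$ to a Euclidean space. The *risk* of an algorithm $A$ against the answer $t$ is $R_A(P,t)=\mathbb E_P\,\ell(A(\text{data}),t)$.

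Three standard ways to evaluate a discovered blanket are quadratic.

**Exact recovery:** the 0–1 loss has $\phi(t)=e_t/\sqrt2$, with orthonormal vectors $e_t$. Its risk is the probability of error.

**Number of mistakes:** the Hamming distance between sets of features, or of edges, is obtained from indicator vectors.

***F*-measure:** on nonempty sets,
$$F(t,t')=\frac{2|t\cap t'|}{|t|+|t'|}=2|t\cap t'|\int_0^1u^{|t|+|t'|-1}\,du$$
is a product of positive semidefinite kernels, and it has unit diagonal. With $F(\emptyset,\emptyset)=1$, it is therefore an inner product of unit vectors $\psi(t)$. Hence $1-F=\|\psi(t)-\psi(t')\|^2/2$.

A conversion for the 0–1 loss can also be applied separately to each decision "is this feature included?". The resulting set obeys the guarantee for every feature. This controls the expected numbers of false additions and of false omissions individually.

### 2.2 Existing approaches to sample size correction

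The factor of [14] extends the unconditional analysis of Sechidis et al. [15]; see also the survey [1]. Conversions of whole algorithms are known for statistical query learners, under label noise [7] and from positive and unlabelled examples [3]. Natarajan et al. [10] correct a loss with signed weights, one example at a time. Van Rooyen & Williamson [13] extend this to general corruptions and ask how different kinds of data should be priced. They study prediction losses. Their upper bounds are for algorithms in the style of empirical risk minimisation, and in general they do not match their lower bounds.

Our proofs borrow several ideas. Section 4 combines the signed weights of [10] with Hoeffding's decomposition [6]. Section 5 adapts the tensorisation of the *less noisy* order [8, 12] and its description through $\chi^2$-divergence [9]. Polyanskiy & Wu [12] use an erasure channel to bound information from above. We need a bound from below, which for positive-unlabelled data is possible only on a restricted set of inputs or with an additive slack. The factor two from posterior sampling is classical, as in Cover & Hart [2]. Donoho & Liu [4] showed that two-point problems govern the estimation of linear functionals over convex classes, whereas Section 6 compares two kinds of data on arbitrary nonlinear questions. To our knowledge, the universal factor and the laws of Section 6 are new.

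## 3 Background: Partially-labelled data

A *labelling mechanism* is a Markov kernel $W$, applied independently to each example. An observation then has distribution $PW$. We write $\chi^2(Q\|P)=\sum_v(Q(v)-P(v))^2/P(v)$, with $0/0=0$. The inequality $Q\le2P$ is meant pointwise.

### 3.1 Positive-unlabelled data

In Positive-Unlabelled (PU) data the features are always observed. Each positive example is labelled with probability $a\in(0,1)$, independently of its features, and no negative example is labelled. This is the *selected completely at random* model of Elkan & Noto [5]. We write $S=1$ for a labelled example and $S=0$ otherwise.

### 3.2 Semi-supervised data

In Semi-Supervised (SS) data each negative example is also labelled, with probability $b$. We name the classes so that $0\le b\le a<1$ and $a>0$, and call the mechanism $W_{a,b}$. The case $a=b$ is the *traditional* scenario, and $a>b$ is *class prior change*. The frequencies are known, except in Section 5.3.

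Let $g(\mathbf x)=p(y^-|\mathbf x)$. For $0\le\gamma<1$, let $\mathcal P_\gamma$ be the convex set of distributions with $g(\mathbf x)\ge\gamma$ whenever $p(\mathbf x)>0$. Define

$$\kappa(g)=\frac{b(1-a)+(a-b)g}{1-a+(a-b)g},\qquad 0\le g\le1.\tag{1}$$

This function is nondecreasing, from $\kappa(0)=b$ to $\kappa(1)=a$. In PU data it equals $ag/(1-a+ag)$, and the factor of [14] is its value at $g=p(y^-)$.

## 4 Markov blanket discovery in positive-unlabelled data

We first convert statistics and then algorithms. After that we show that the sample size cannot be reduced.

### 4.1 Converting a supervised algorithm

Put $\omega(y^+|s)=s/a$ and $\omega(y^-|s)=1-s/a$. For a real or vector statistic $T$ of $N$ labelled examples, define

$$\widetilde T\big((\mathbf x_i,s_i)_{i\le N}\big)=\sum_{y_1,\dots,y_N}T\big((\mathbf x_i,y_i)_{i\le N}\big)\prod_{i=1}^N\omega(y_i|s_i).$$

Given $M$ PU examples, let $U_T$ be the average of $\widetilde T$ over all ordered $N$-tuples of distinct indices. The variance of $\widetilde T$ can be exponential in $N$. The next theorem shows that averaging removes all of this increase. For vectors, $\operatorname{Var}$ means the sum of the coordinate variances.

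**Theorem 1 (Supervised statistics from PU data).** *Let $b=0$, $\gamma>0$ and $M\ge N/\kappa(\gamma)$. For every $T$ and every $P\in\mathcal P_\gamma$,*
$$\mathbb E\,U_T=\mathbb E\,T,\qquad \operatorname{Var}U_T\le\frac{N}{\kappa(\gamma)M}\operatorname{Var}T.$$

Applying this to the output of an algorithm, and rounding back to an answer, gives the correction factor.

**Theorem 2 (Universal correction factor for PU data).** *Let $b=0$, $\gamma>0$ and $M\ge N/\kappa(\gamma)$. For every quadratic loss and every algorithm $A$ on $N$ labelled examples, there is an algorithm $B$ on $M$ PU examples with*
$$R_B(P,t)\le2R_A(P,t)\qquad\text{for all }P\in\mathcal P_\gamma,\ t\in\mathcal T.$$
*For the 0–1 loss and $M\ge3N/\kappa(\gamma)$, we also have $R_B(P,t)\le R_A(P,t)$ whenever $R_A(P,t)\le1/4$.*

The construction of $B$ does not use $\gamma$. The guarantee holds separately for each distribution, so if $A$ benefits from sparsity, faithfulness or strong effects, then so does $B$. There is no additive term, so exponentially small errors are preserved.

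The theorem cannot be obtained by simulating labelled data. Take $a=1/2$, let $\mathbf x$ be uniform on $K$ values, and set each $p(y^+|\mathbf x)$ to $0$ or $0.9$ by an independent fair coin. Consider the task of naming any $\mathbf x$ with $p(y^+|\mathbf x)=0$. A labelled negative example fails with probability about $1/11$. With a fixed number of PU examples and $K\to\infty$, with high probability no value is seen twice. Every $\mathbf x$ then has posterior probability at least $0.55/1.55>1/3$ of being wrong. This also shows that Theorem 2 does not extend to tasks with many acceptable answers.

### 4.2 Optimality of the correction factor

With any larger factor, the error cannot be kept within any constant multiple. We state this for general $b$, so that it also covers SS data.

**Theorem 3 (No larger factor is valid).** *Fix $a,b,\gamma$, a class prior $\pi\in(0,1-\gamma)$, a number $\kappa'>\kappa(\gamma)$ and a constant $C\ge1$. There is $c>0$ such that, for all large $N$, there are two distributions in $\mathcal P_\gamma$ with two binary features, prior $\pi$ and different blankets, having the following property. If $\delta_N$ is the smallest sum of their two error probabilities with $N$ labelled examples, then every algorithm with $\lceil N/\kappa'\rceil$ observations from $W_{a,b}$ has an error sum of at least $C\delta_N+c$.*

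The proof uses a feature $X$ that acts only in one stratum of $Z$, where $p(y^-|z)=g$. It also shows that in PU data $I(X;S|Z)/I(X;Y|Z)\to\kappa(g)$ as the effect tends to zero, whatever the class prior.

Consequently the identities for conditional tests in [14, Theorems 3 and 6] do not hold in general, even for small effects. The class prior must be replaced by the class probability in the stratum carrying the effect. In the toy example $\kappa(0.5)=1/19$ and $\kappa(0.01)=1/901$, and the discrepancy is unbounded as $g\to0$. The unconditional factor of [15] and the validity of the surrogate tests are unaffected.

## 5 Markov blanket discovery in semi-supervised data

Here we compare a general mechanism with data missing completely at random. We then specialise to SS data and consider weaker prior knowledge.

### 5.1 The correction factor of a general mechanism

Let $\mathcal P$ be a convex set of distributions, $0\le\kappa\le1$ and $\epsilon\ge0$. We say that $W$ *has efficiency $\kappa$ with slack $\epsilon$ on $\mathcal P$* if

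$$\kappa\,\chi^2(Q\|P)\le\chi^2(QW\|PW)+\epsilon\qquad\text{for all }P,Q\in\mathcal P\text{ with }Q\le2P.\tag{2}$$

Split a dataset into entries $V_1,\dots,V_k$, which may be whole examples or single values. Call a joint distribution *admissible* if, for each $i$, every conditional distribution of $V_i$ given the other entries belongs to a convex set $\mathcal P_i$. We compare two views, each generated independently across entries:

- The *observed* view reports $L_i\sim W_i(\cdot|V_i)$.
- The *randomly deleted* view reports $D_i=V_i$ with probability $\kappa_i$, and a blank otherwise.

**Theorem 4 (Replacing random deletion).** *Suppose that each $W_i$ has efficiency $\kappa_i$ with slack $\epsilon_i$ on $\mathcal P_i$. Let $A$ be an algorithm on the randomly deleted view. In each case below there is an algorithm $B$ on the observed view that satisfies the bound for all admissible distributions and all answers.*

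*(a) If all $\epsilon_i=0$ and the loss is quadratic, then $R_B\le2R_A$.*

*(b) For the 0–1 loss, $R_B\le2R_A+4\sum_i\epsilon_i$.*

For a convex $\mathcal P$ with at least two members, the largest efficiency without slack is

$$\kappa^*=\inf\left\{\frac{\chi^2(QW\|PW)}{\chi^2(Q\|P)}:\ P,Q\in\mathcal P,\ Q\ne P,\ Q\le2P\right\}.$$

This is the smallest fraction of Fisher information that $W$ retains along a line in the model. Although it is a local quantity, it is the correction factor for all algorithms.

**Theorem 5 (Correction factor for any mechanism).** *Let $\mathcal P$ be convex and $W$ known.*

*(a) Suppose $\kappa^*>0$, $\varepsilon>0$ and $M\ge(1+\varepsilon)N/\kappa^*$. For every quadratic loss bounded by one and every algorithm $A$ on $N$ labelled examples, there is an algorithm $B$ on $M$ observations with*
$$R_B(P,t)\le2R_A(P,t)+2\exp\left(-\frac{\varepsilon^2N}{2+2\varepsilon}\right)\qquad\text{for all }P\in\mathcal P,\ t\in\mathcal T.$$

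*(b) If $\kappa'>\kappa^*$, then no bound $R_B\le CR_A+o(1)$ with a constant $C$ holds with $\lceil N/\kappa'\rceil$ observations, even for tests between two distributions.*

*Proof.* For (a), take the $M$ examples as entries, with $\kappa_i=\kappa^*$. On the randomly deleted view, run $A$ on the first $N$ surviving examples, or answer arbitrarily if there are fewer. The number of survivors is binomial with mean $\mu\ge(1+\varepsilon)N$. By Chernoff's bound, it is below $N$ with probability at most
$$\exp\big(-(\mu-N)^2/(2\mu)\big)\le\exp\big(-\varepsilon^2N/(2+2\varepsilon)\big).$$
Now apply Theorem 4(a). Part (b) is Lemma 3 in Appendix A.3. ∎

Theorem 5 also covers multi-class targets, noisy labels and sets of candidate labels.

### 5.2 Class prior change and several partially labelled nodes

To apply these results we need the efficiency of $W_{a,b}$.

**Lemma 1 (Efficiency of class-dependent labelling).** *For $W=W_{a,b}$, $0<\tau<1$ and $Q\le2P$,*
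$$\kappa(\tau)\,\chi^2(Q\|P)\le\chi^2(QW\|PW)+\kappa(\tau)\,P\big(Y=y^-,\ g(\mathbf X)<\tau\big).$$

**Corollary 1 (Correction factor for SS data).** *Let $\gamma>0$, let the model be $\mathcal P_\gamma$, and let the loss be quadratic.*

*(a) For $W_{a,b}$, the factor in Theorem 5 is $\kappa^*=\kappa(\gamma)$.*

*(b) Every algorithm on $M$ traditional SS examples with label frequency $\kappa(\gamma)$ has a counterpart on $M$ observations from $W_{a,b}$ with at most twice its risk.*

*(c) If $a\le1/2$, every algorithm on $M$ traditional SS examples with label frequency $a$ has a counterpart on $\lceil2/\gamma\rceil M$ PU examples with frequency $a$ and at most twice its risk.*

*Proof.* Lemma 1 with $\tau=\gamma$ has no slack, so $\kappa^*\ge\kappa(\gamma)$. Formula (4) in Appendix A.2, with $u=0$ and $g\downarrow\gamma$, gives the reverse inequality.

For (b), make each feature vector and each label a separate entry. Feature vectors are observed with efficiency one. Labels have efficiency $\kappa(\gamma)$, by Lemma 1 on a one-point feature alphabet. Apply Theorem 4(a).

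For (c), the PU factor satisfies $\kappa(\gamma)\ge a\gamma$. A block of $\lceil2/\gamma\rceil$ traditional examples with this frequency contains a label with some probability $q\ge1-e^{-2a}\ge a$. If it does, take its first labelled example and retain the label with probability $a/q$. Otherwise take its first example. This produces one traditional example with frequency $a$, and (b) applies. ∎

When $0<b<a<1$, the factor (1) exceeds both $b$ and the factor obtained by discarding the negative labels. For $a=0.1$, $b=0.02$ and $\gamma=0.2$, it is $0.037$, against $0.020$ and $0.022$. Part (c) limits the possible gain: for every problem covered here, negative labels save at most a factor of order $1/\gamma$.

Structure learning was left as future work in [14]. The comparison in (b) extends to it, and the factor two does not grow with the number of partially labelled nodes.

**Corollary 2 (Structure learning).** *Suppose that any number of binary nodes are labelled independently, node $j$ with known frequencies $a_j\ge b_j$. Suppose that its negative value has probability at least $\gamma_j>0$ given all other nodes, and compute $\kappa_j$ from (1). Then every algorithm for $M$ rows in which node $j$ is observed completely at random with probability $\kappa_j$ has a counterpart on $M$ partially labelled rows with at most twice its risk, for any given quadratic loss.*

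*Proof.* Take every cell of the data matrix as an entry and argue as in Corollary 1(b). ∎

### 5.3 Working with weaker prior knowledge

In PU applications one may know the class prior, or just a bound on the label frequency.

**Corollary 3 (Unknown label frequency).** *Let $P\in\mathcal P_\gamma$ with $\gamma>0$, and let $A$ use $N$ labelled examples.*

*(a) Suppose that $\pi=p(y^+)$ is known, and put $M=\lceil8N/\gamma\rceil$. For any quadratic loss bounded by one, we can achieve $R_B\le2R_A+2e^{-N/4}$ using on average $M/2$ draws from $p(\mathbf x)$ and $\pi M/2$ draws from $p(\mathbf x|y^+)$.*

*(b) Suppose that only a bound $a\le a'<1$ is known, and apply Theorem 2 with $a'$ in place of $a$. Then $R_B(P,t)\le2R_A(P',t)$, where $P'$ has the same feature distribution and $p'(y^+|\mathbf x)=(a/a')p(y^+|\mathbf x)$. The two distributions have the same blankets. In particular, a test of $X\perp\!\!\!\perp Y|\mathbf Z$ with level $\alpha$ on all null distributions yields a PU test of level $2\alpha$ on $\mathcal P_\gamma$.*

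## 6 When the correction factor vanishes

For PU data with $\gamma=0$, Theorem 3 rules out every linear correction. In this section we show that two-point problems still determine the cost.

**Definition 2 (Identification problem).** An *identification problem in $\mathcal P$* assigns one correct answer, from a finite set, to each distribution in some subset of $\mathcal P$. It is *solvable* from given data if one algorithm has error at most $1/10$ on that whole subset. A *two-point problem* has two distributions with different answers.

The subset need not be convex. Recovering the blanket over any family where it is unique is such a problem, and so is testing conditional independence against any set of alternatives.

**Theorem 6 (Two-point problems are the hardest to transfer).** *Let $\mathcal P$ be convex, let $W$ be known, and let $M\ge N$. Suppose that every two-point problem in $\mathcal P$ solvable with $30000N$ labelled examples is solvable with $M$ observations. Then every identification problem in $\mathcal P$ solvable with $N$ labelled examples is solvable with $275M$ observations.*

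The constants are not optimised, and they do not depend on the alphabets or on the number of answers.

For our two scenarios the cost can be computed. Let $M^*(N)$ be the least $M$ such that every identification problem in $\mathcal P_\gamma$, on any finite feature alphabet, that is solvable with $N$ labelled examples is solvable with $M$ observations from $W_{a,b}$.

**Theorem 7 (Sample size law).** *For $0\le\gamma\le1/2$ and $N\ge3200$,*
$$M^*(N)=\Theta\left(\frac{N}{\kappa(\max\{\gamma,1/N\})}\right),$$
*with absolute constants. The lower bound is attained by MB discovery with one binary feature. In particular, for PU data with $\gamma=0$,*
$$M^*(N)=\Theta\left(N+\frac{1-a}{a}N^2\right).$$

For $a\le1/2$ the law reads

$$M^*(N)=\Theta\left(\frac{N}{b+a\gamma+a/N}\right).$$

Negative labels therefore change the order of the worst-case cost exactly when $b$ is much larger than $a(\gamma+1/N)$. Even with no negative labels and no assumption on the distribution, the cost at fixed $a$ is at most quadratic.

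## 7 Conclusions and future work

For known labelling frequencies, one number converts supervised sample sizes into partially labelled ones for every discovery algorithm. The risk at most doubles, apart from an exponentially small term in the SS case. This number is determined by the smallest conditional probability of the less frequently labelled class. When it is zero, the worst-case cost of identification is quadratic.

These results concern sample size only. Direct evaluation of $U_T$ takes exponential time, and Theorem 4 obtains its algorithm from a minimax argument. It remains to find efficient conversions for particular procedures such as IAMB, and to decide whether the constant two can be reduced at the sample size $N/\kappa$.

## A Proofs

### A.1 Theorems 1 and 2

*Proof of Theorem 1.* It suffices to treat real $T$. We may assume that $T$ is symmetric, because symmetrising changes neither $U_T$ nor $\mathbb ET$ and does not increase the variance. Write $\kappa=\kappa(\gamma)$.

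For a function $h$ of one labelled example, define
$$(\mathcal Rh)(\mathbf x,s)=\sum_y\omega(y|s)h(\mathbf x,y)=h(\mathbf x,y^-)+\frac sa\,d(\mathbf x),$$
where $d(\mathbf x)=h(\mathbf x,y^+)-h(\mathbf x,y^-)$. The operator $\mathcal R$ fixes constants.

Given $\mathbf x$, with $g=g(\mathbf x)$, the variable $S$ is Bernoulli with mean $a(1-g)$. So $\mathcal Rh$ and $h$ have the same conditional mean. The conditional variance of $h$ is $d^2g(1-g)$, and that of $\mathcal Rh$ is
$$\frac{d^2(1-g)(1-a+ag)}{a}=\frac{d^2g(1-g)}{\kappa(g)}.$$
Since $\kappa\le\kappa(g)\le1$,
$$\mathbb E\,\mathcal Rh=\mathbb Eh,\qquad\mathbb E(\mathcal Rh)^2\le\kappa^{-1}\mathbb Eh^2.\tag{3}$$
Applying (3) in one argument at a time gives $\mathbb E(\mathcal R^{\otimes j}h)^2\le\kappa^{-j}\mathbb Eh^2$ for any function $h$ of $j$ independent examples.

Hoeffding's decomposition [6] writes $T$ as the sum, over subsets $J\subseteq\{1,\dots,N\}$, of a function $h_{|J|}$ of the examples in $J$. Here $h_0=\mathbb ET$, and for $j\ge1$ the function $h_j$ is symmetric and integrates to zero in each argument. The terms are orthogonal, so
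$$\operatorname{Var}T=\sum_{j=1}^N\binom Nj\mathbb Eh_j^2.$$

By (3), $\tilde h_j=\mathcal R^{\otimes j}h_j$ also integrates to zero in each argument. Since $\widetilde T=\mathcal R^{\otimes N}T$ and $\mathcal R$ fixes constants,
$$U_T=\mathbb ET+\sum_{j=1}^N\frac{\binom Nj}{\binom Mj}\sum_{J\subseteq\{1,\dots,M\},\,|J|=j}\tilde h_j\big((\mathbf x_i,s_i)_{i\in J}\big).$$
The terms in the sum are centred and orthogonal. Thus $\mathbb EU_T=\mathbb ET$. Using $\binom Nj/\binom Mj\le(N/M)^j$,
$$\operatorname{Var}U_T=\sum_{j=1}^N\frac{\binom Nj^2}{\binom Mj}\mathbb E\tilde h_j^2\le\sum_{j=1}^N\Big(\frac N{\kappa M}\Big)^j\binom Nj\mathbb Eh_j^2\le\frac N{\kappa M}\operatorname{Var}T.\qquad∎$$

**Lemma 2 (Rounding).** *For a quadratic loss and any vector $u$, there is a distribution $q_u$ on $\mathcal T$ such that $\mathbb E_{t'\sim q_u}\ell(t',t)\le2\|u-\phi(t)\|^2$ for all $t$.*

*Proof.* Consider the finite game in which we choose $t'$, an opponent chooses $t$, and we pay $\ell(t',t)-2\|u-\phi(t)\|^2$. Against a mixed strategy $\mu$, draw $t'$ independently from $\mu$. Then
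$$\mathbb E\ell(t',t)=2\operatorname{Var}_\mu\phi\le2\,\mathbb E_\mu\|u-\phi(t)\|^2.$$
The value of the game is therefore at most zero, and von Neumann's minimax theorem supplies $q_u$. ∎

*Proof of Theorem 2.* Let $T$ be the mean of $\phi(A(\text{data}))$ over the internal randomness of $A$. Algorithm $B$ computes $u=U_T$ and draws its answer from $q_u$.

Fix $P$ and $t$, and put $\delta=R_A(P,t)$ and $\beta=\|\mathbb ET-\phi(t)\|^2$. Jensen's inequality gives $\beta+\operatorname{Var}T\le\delta$. By Lemma 2 and Theorem 1,
$$R_B(P,t)\le2(\beta+\operatorname{Var}U_T)\le2\Big(\beta+\frac N{\kappa M}(\delta-\beta)\Big)\le2\delta.$$

For the 0–1 loss, $\beta=\frac12\big(\delta^2+\sum_{t'\ne t}\Pr(A=t')^2\big)\le\delta^2$. If $M\ge3N/\kappa$, the bound is at most $2\delta/3+4\delta^2/3$, which is at most $\delta$ when $\delta\le1/4$. ∎

### A.2 Lemma 1

Both divergences are sums over feature vectors. Fix $\mathbf x$ with $p=P(\mathbf x)>0$ and $g=g(\mathbf x)$. Let $v_\pm=(Q-P)(\mathbf x,y^\pm)$.

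Suppose first that $0<g<1$, and write $(v_+,v_-)=u(1-g,g)+w(-1,1)$. Given $\mathbf x$, the outcomes "labelled positive", "labelled negative" and "unlabelled" have probabilities
$$q=\big(a(1-g),\ bg,\ 1-a+(a-b)g\big).$$
The corresponding entries of $QW-PW$ are $uq+w(-a,b,a-b)$. The last vector sums to zero, so the cross terms in the divergence vanish. Expanding also gives
$$g(1-g)\left(\frac a{1-g}+\frac bg+\frac{(a-b)^2}{1-a+(a-b)g}\right)=\kappa(g).$$
The contributions of $\mathbf x$ to $\chi^2(Q\|P)$ and to $\chi^2(QW\|PW)$ are therefore, respectively,

$$\frac1p\left(u^2+\frac{w^2}{g(1-g)}\right)\qquad\text{and}\qquad\frac1p\left(u^2+\kappa(g)\frac{w^2}{g(1-g)}\right).\tag{4}$$

There are now three cases.

- If $\tau\le g<1$, the second contribution is at least $\kappa(\tau)$ times the first.
- If $g=1$, then $v_+=0$ and both contributions equal $v_-^2/p$.
- If $g<\tau$, the labelled positive outcome alone contributes $av_+^2/(p(1-g))$, and $a\ge\kappa(\tau)$. The remaining labelled term is $v_-^2/(pg)$. It is at most $pg$, because $Q\le2P$ implies $|v_-|\le pg$.

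Summing over $\mathbf x$ proves the lemma. ∎

### A.3 Theorems 3 and 5(b)

The next lemma is the standard local normal approximation for likelihood ratios.

**Lemma 3 (Local alternatives).** *Let $Q\le2P$ and $Q\ne P$, and suppose that $\rho=\chi^2(QW\|PW)/\chi^2(Q\|P)<\kappa'$. For every $C\ge1$ there are $c>0$ and distributions $P_N\neq P$ on the segment from $P$ to $Q$ with the following property for large $N$. The smallest error sums for testing $P$ against $P_N$, namely $\delta_N$ with $N$ labelled examples and $\delta'_N$ with $\lceil N/\kappa'\rceil$ observations, satisfy $\delta'_N\ge C\delta_N+c$.*

*Proof.* Fix $r>0$ and put $P_N=P+r(Q-P)/\sqrt{N\chi^2(Q\|P)}$. Then $P_N/P=1+rf/\sqrt N$, where $f$ is bounded and has mean zero and variance one under $P$.

By Taylor expansion and the central limit theorem, the log-likelihood ratio $\Lambda_N$ of $N$ examples converges under $P$ to a normal variable with mean $-r^2/2$ and variance $r^2$. Hence
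$$\delta_N=\mathbb E_P\min(1,e^{\Lambda_N})\to2\Phi(-r/2),$$
where $\Phi$ is the standard normal distribution function.

For observations, the corresponding function $f$ has variance $\rho$. The same argument gives $\delta'_N\to2\Phi\big(-\tfrac r2\sqrt{\rho/\kappa'}\big)$. Since $\rho<\kappa'$, the ratio of the second limit to the first tends to infinity with $r$. Choose $r$ so that it exceeds $C$. ∎

*Proof of Theorem 3.* Choose $\gamma<g<1-\pi<g_0<1$ with $\kappa(g)<\kappa'$. Let $X$ be uniform on $\{0,1\}$ and independent of a binary $Z$. Under $P$, the probability of $y^-$ is $g$ when $Z=1$ and $g_0$ when $Z=0$. Choose the distribution of $Z$ so that the class prior is $\pi$.

Define $Q$ by changing $g$ to $g+\Delta(2X-1)$. For small $\Delta>0$, it is strictly positive, belongs to $\mathcal P_\gamma$, has prior $\pi$ and satisfies $Q\le2P$. The blanket is $\{Z\}$ under $P$ and $\{X,Z\}$ at every other point of the segment. In (4) we have $u=0$, so $\rho=\kappa(g)$, and Lemma 3 applies. ∎

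In this example with $b=0$, the quantities $I_Q(X;Y|Z)$ and $I_Q(X;S|Z)$ are the Kullback–Leibler divergences of $Q$ from $P$ and of $QW$ from $PW$. As $\Delta\to0$, each is asymptotic to half the corresponding $\chi^2$-divergence. This proves the limit stated in Section 4.2.

### A.4 Theorem 4

Place an arbitrary finitely supported prior on pairs $\Theta$, each consisting of an admissible distribution and an answer $t$. Generate the entries from the distribution in $\Theta$. For a function $f=f(\Theta)$ and data $O$, write $m(f|O)=\mathbb E\|f-\mathbb E[f|O]\|^2$.

**Step 1: replacing one entry.** Suppose that $f$ takes values in $[0,1]$. Fix $i$ and condition on a value of
$$O=(L_1,\dots,L_{i-1},D_{i+1},\dots,D_k).$$
Let $\mu$ be the posterior of $\Theta$, let $\bar f$ be the posterior mean of $f$, and let $P_\theta$ be the distribution of $V_i$ given $\Theta=\theta$ and $O$.

Given the other entries, $O$ is independent of $(\Theta,V_i)$. So $P_\theta$ is a mixture of conditional distributions of $V_i$ given those entries, and it belongs to $\mathcal P_i$. Define
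$$P=\sum_\theta\mu(\theta)P_\theta,\qquad Q=\sum_\theta\mu(\theta)\big(1+f(\theta)-\bar f\big)P_\theta.$$
The weights defining $Q$ are nonnegative, sum to one and are at most $2\mu(\theta)$. Hence $P,Q\in\mathcal P_i$ and $Q\le2P$.

Bayes' rule gives $\mathbb E[f|O,V_i=v]-\bar f=Q(v)/P(v)-1$. Revealing $V_i$ therefore reduces the conditional variance of $f$, on average, by $\chi^2(Q\|P)$. In the same way, revealing $L_i$ reduces it by $\chi^2(QW_i\|PW_i)$, and revealing $D_i$ reduces it by $\kappa_i\chi^2(Q\|P)$. By (2), after averaging over $O$,
$$m(f|O,L_i)\le m(f|O,D_i)+\epsilon_i.$$
These inequalities telescope to
$$m(f|L_1,\dots,L_k)\le m(f|D_1,\dots,D_k)+\sum_i\epsilon_i.\tag{5}$$

**Step 2: an algorithm for this prior.** Draw $\hat t$ from the posterior of $t$ given the observed view $L$. Then $t$ and $\hat t$ are conditionally independent with the same distribution.

In case (a), rescaling extends (5) to all real $f$, and summing over coordinates extends it to $\phi(t)$. Thus
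$$\mathbb E\ell(\hat t,t)=2m(\phi(t)|L)\le2m(\phi(t)|D)\le2\,\mathbb E\ell(A(D),t).$$

In case (b), average over a uniformly random map $\sigma:\mathcal T\to\{0,1\}$, for which $\mathbf 1\{t\ne t'\}=2\mathbb E_\sigma(\sigma(t)-\sigma(t'))^2$. Applying (5) for each $\sigma$,
$$\begin{aligned}\Pr(\hat t\ne t)&=4\,\mathbb E_\sigma m(\sigma(t)|L)\\&\le4\,\mathbb E_\sigma\mathbb E\big(\sigma(t)-\sigma(A(D))\big)^2+4\sum_i\epsilon_i\\&=2\Pr(A(D)\ne t)+4\sum_i\epsilon_i.\end{aligned}$$

**Step 3: removing the prior.** The algorithms on the observed view form a compact polytope, and each required inequality is affine on it. Take any finite collection of these inequalities. By Step 2, each convex combination of them is satisfied by some algorithm. By von Neumann's minimax theorem, one algorithm satisfies the whole collection. The solution sets are closed, so by compactness one algorithm satisfies all the inequalities. ∎

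### A.5 Corollary 3

For (a), define a mechanism $W'$ by a fair coin. On heads, report $\mathbf x$ alone. On tails, report $(\mathbf x,y^+)$ if the example is positive, and a blank otherwise. Knowing $\pi$, we can generate one such observation by taking a draw from $p(\mathbf x)$ with probability $1/2$, a draw from $p(\mathbf x|y^+)$ with probability $\pi/2$, and a blank otherwise.

In the notation of A.2, put
$$K_{\mathbf x}=\frac{(v_++v_-)^2}p+\frac{v_+^2}{p(1-g)}.$$
Then $\chi^2(QW'\|PW')\ge\frac12\sum_{\mathbf x}K_{\mathbf x}$. Cauchy–Schwarz gives $v_-^2\le K_{\mathbf x}\,p(2-g)$. So the contribution of $\mathbf x$ to $\chi^2(Q\|P)$ is at most $K_{\mathbf x}(1+(2-g)/g)\le2K_{\mathbf x}/\gamma$. Hence $\kappa^*\ge\gamma/4$ for $W'$, and Theorem 5(a) with $\varepsilon=1$ gives the claim.

For (b), we have $PW_{a,0}=P'W_{a',0}$ and $P'\in\mathcal P_\gamma$, so Theorem 2 gives the bound. Given any subset of the features, the conditional probabilities of $y^+$ under $P'$ and $P$ differ by the same nonzero factor $a/a'$. The two distributions therefore satisfy the same statements $X\perp\!\!\!\perp Y|\mathbf Z$, as in [14, Theorem 1]. ∎

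### A.6 Theorems 6 and 7

**Lemma 4 (Transfer with slack).** *Let $0<\kappa\le1$, and suppose that $W$ has efficiency $\kappa$ with slack $\kappa/(1000N)$ on a convex $\mathcal P$. Then every identification problem in $\mathcal P$ solvable with $N$ labelled examples is solvable with at most $275N/\kappa$ observations.*

*Proof.* Take $n=\lceil10N/\kappa\rceil$ examples, so that $10N\le n\kappa\le11N$. Fewer than $N$ survive random deletion with probability at most $e^{-81N/20}<0.018$. Theorem 4(b) gives an algorithm with error at most
$$2(0.1+0.018)+\frac{4n\kappa}{1000N}\le0.28.$$
Run it on 25 independent batches and return the most frequent answer. By Hoeffding's inequality, the error is at most $e^{-50(0.22)^2}<0.1$. ∎

We also use standard facts about $H^2(P,Q)=1-\sum\sqrt{PQ}$. When $Q$ vanishes wherever $P$ does,
$$\chi^2(Q\|P)=\sum(\sqrt Q-\sqrt P)^2\big(1+\sqrt{Q/P}\big)^2.$$
So $\chi^2\ge2H^2$, and $\chi^2\le12H^2$ if $Q\le2P$. Moreover:

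**(i)** If $nH^2(P,Q)\ge\ln10$, the two-point problem is solvable with $n$ labelled examples. Indeed, the likelihood ratio test has an error sum of at most $(1-H^2)^n$.

**(ii)** If the problem is solvable with $M$ observations, then $\chi^2(QW\|PW)\ge0.8/M$. Indeed, the two product distributions are at total variation distance at least $0.8$. Le Cam's inequality $\mathrm{TV}^2\le1-(1-H^2)^2$, applied to these products, gives $(1-H^2(PW,QW))^M\le0.6$. Hence $H^2(PW,QW)\ge0.4/M$.

*Proof of Theorem 6.* Put $\tau=1/(1000N)$ and $\kappa=N/M$. We verify (2) with slack $\kappa\tau$. It is immediate when $\chi^2(Q\|P)\le\tau$.

Otherwise choose $s\in(0,1)$ so that $Q_s=P+s(Q-P)$ has $\chi^2(Q_s\|P)=\tau$. Then $Q_s\in\mathcal P$, $Q_s\le2P$ and $30000N\,H^2(P,Q_s)\ge2.5>\ln10$. By (i), the hypothesis and (ii), we get $\chi^2(Q_sW\|PW)\ge0.8/M$. Both divergences scale by $s^2$, so
$$\frac{\chi^2(QW\|PW)}{\chi^2(Q\|P)}\ge\frac{0.8}{M\tau}\ge\kappa.$$
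Lemma 4 completes the proof. ∎

*Proof of Theorem 7.* Write $g=\max\{\gamma,1/N\}\le1/2$.

**Upper bound.** Apply Lemma 1 with $\tau=\max\{\gamma,1/(1000N)\}$. On $\mathcal P_\gamma$ the slack is zero if $\tau=\gamma$, and at most $\kappa(\tau)/(1000N)$ otherwise. Lemma 4 gives $M^*(N)\le275N/\kappa(\tau)$.

Since $g/1000\le\tau\le g$, replacing $g$ by $\tau$ in (1) divides the numerator by at most $1000$ and does not increase the denominator. Hence $M^*(N)\le275000N/\kappa(g)$.

**Lower bound.** Let $X$ be uniform on $\{0,1\}$, and put $\Delta=40\sqrt{g/N}$. Our assumptions give $\Delta\le1/2$ and $\Delta\le40g$. Under $P$ let $p(y^-|x)=g$, and under $Q$ let $p(y^-|x)=g+\Delta x$. Both belong to $\mathcal P_\gamma$, and their blankets are $\emptyset$ and $\{X\}$.

The outcome $(1,y^-)$ alone gives
$$H^2(P,Q)\ge\frac14\big(\sqrt{g+\Delta}-\sqrt g\big)^2\ge\frac{\Delta^2}{16\cdot41g}=\frac{100}{41N}>\frac{\ln10}N.$$
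By (i), $N$ labelled examples suffice. Formula (4), which does not need $Q\le2P$, gives
$$\chi^2(QW\|PW)=\frac{\kappa(g)\Delta^2}{2g(1-g)}\le\frac{1600\,\kappa(g)}N.$$
By (ii), at least $N/(2000\,\kappa(g))$ observations are needed. Substituting $b=\gamma=0$ in (1) gives the PU formula. ∎
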